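# Graphons, squares, and cubes!

Claude

*Autonomous unpublished manuscript*

## Abstract

Eldridge, Belkin and Wang showed that the cluster tree of a piecewise Lipschitz graphon $W$ can be recovered from a sampled graph. They proposed extending this to derived similarities such as the operator square $W^2$. We determine how far the extension can go with no assumption on $W$. For a spectral filter $f(W)$, a method consistent on every graphon exists if and only if $f(t)=o(t^2)$. The square just fails: its entries can always be estimated, yet the best limiting merge distortion that can be guaranteed is exactly $1/4$. For positive combinations of rooted motif counts, consistency is possible if and only if the roots of every motif are at distance at least three. For signed combinations, the question is undecidable.

## 1 Introduction

A consistency theorem for clustering makes two choices. It fixes what the correct clusters of a distribution are, and it fixes the distributions on which they must be found. The choices interact. One notion of cluster may be recoverable only under smoothness assumptions, while a nearby notion is always recoverable.

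Eldridge, Belkin and Wang [8] studied graphs sampled from a graphon $W$. They defined the cluster tree of $W$, measured the error of a clustering by its merge distortion, and gave a method that is consistent when $W$ is piecewise Lipschitz. In closing, they proposed replacing $W$ by a derived similarity $S(W)$, with the operator square $W^2$ as their example, and speculated that consistency could be proved for a wide range of such choices. The square is a natural candidate for removing the smoothness assumption altogether. Its entries count common neighbors, and they can be estimated uniformly well for every measurable graphon.

Call $S$ *learnable* if one method recovers the cluster tree of $S(W)$ for every graphon $W$. We prove three kinds of result. First, a spectral filter $f(W)$ is learnable exactly when $f(t)=o(t^2)$, and we compute the optimal error at this boundary. In particular, the best limiting merge distortion that can be guaranteed on all graphons is
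$$1\ \text{ for } W,\qquad \tfrac14\ \text{ for } W^2,\qquad 0\ \text{ for } W^3,W^4,\dots$$
Second, we classify the learnable positive combinations of motif counts. Third, we show that no computable classification extends to signed combinations.

The lower bounds are stronger than minimax bounds. Each is witnessed by one fixed graphon on which every method fails with probability tending to one, even if it is told the graphon and all the edge probabilities.

**Related work.** Cluster trees of densities go back to Hartigan [9], and merge distortion was introduced in [7]. The algorithm of [8] modifies the neighborhood smoothing method of Zhang, Levina and Zhu [17], which relies on the concentration of common-neighbor counts. Recent entrywise analysis of such methods retains Lipschitz assumptions [1]. Diao et al. [6] prove model-free consistency results for flat partitions in the cut topology, which ignores small sets of nodes. Motif-based similarities are widely used for clustering [2], and Lyu, Mémoli and Sivakoff [15] study motif transforms of graphons, including operator powers. We know of no earlier classification of the similarities whose cluster trees can be recovered.

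**The topology of a graphon.** Our upper bounds use the weak topology on the rows of a graphon, developed by Lovász and Szegedy [13, 14]; see also [12, §13.4]. They show that motif densities with nonadjacent roots are separately continuous in this topology [14, Lemma 3]. They also show, using rare nodes whose rows are independent binary digits, that $W^2$ need not be jointly continuous [14, Example 4].

That example is our starting point, but discontinuity alone does not prevent clustering, as the proof of Theorem 4 shows. We combine such rows with thin bridges, a familiar obstacle in density clustering [4], and with a symmetry that conceals where the bridges lead. Hiding difficulties in infinitely many rare classes is a classical device for proving slow rates [5].

**Miscellany.** Proofs are in the appendices. We write $[n]=\{1,\dots,n\}$, $R^c$ for a complement, and $o_P(1)$ for a term that tends to zero in probability with the graphon held fixed.

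## 2 The graphon model and its similarities

Let $(\Omega,\mu)$ be an atomless standard probability space. Up to null sets it is isomorphic to $[0,1]$, but other spaces make our examples easier to describe. A *kernel* is a symmetric measurable function $\Omega^2\to\mathbb R$, and a *graphon* is a kernel with values in $[0,1]$. A graphon $W$ has rows $W_x=W(x,\cdot)$, degrees $\deg x=\int W_x\,d\mu$, and a compact self-adjoint integral operator $T$ on $L^2(\mu)$ of norm at most one.

To sample a graph, draw latent points $x_1,\dots,x_n$ independently from $\mu$. For $i\ne j$, put $P_{ij}=W(x_i,x_j)$, and join $i$ and $j$ with this probability, independently over pairs. Let $A$ be the adjacency matrix.

A *similarity* $S$ assigns a kernel $S(W)$ to each graphon $W$. We consider two families.

**Spectral filters.** A *filter* is a function $f:[-1,1]\to\mathbb R$ that is a pointwise limit of continuous functions and satisfies $|f(t)|\le C|t|$ for some $C$. Then $f(T)$ is Hilbert–Schmidt, and we write $f(W)$ for its kernel. Examples are $t^k$, $|t|^p$ for $p\ge1$, the Katz filter $t/(1-\beta t)$ with $0<\beta<1$, and the truncation $t\,\mathbf 1\{|t|\ge\tau\}$ with $\tau>0$. Throughout, $W^k$ is the operator power, so $W^2(x,y)=\langle W_x,W_y\rangle$.

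**Motif counts.** A *motif* is a finite simple graph $F$, not necessarily connected, with two distinguished vertices called roots. Its density is
$$t_F(x,y)=\int\prod_{ab\in E(F)}W(z_a,z_b)\,dz,$$
where the roots are fixed at $x$ and $y$ and all other variables are integrated. A *motif similarity* is a finite sum
$$S(W)(x,y)=\tfrac12\sum_F c_F\,\big(t_F(x,y)+t_F(y,x)\big).$$
It is *positive* if every coefficient in the sum is positive.

## 3 The cluster tree of a similarity

The notion of connectedness in [8] applies to any kernel $K$.

**Definition 1 (Connectedness).** A set $C$ of positive measure is *connected at level $\lambda$* if there is no measurable $D\subset C$ with $0<\mu(D)<\mu(C)$ such that $K<\lambda$ almost everywhere on $D\times(C\setminus D)$.

For each $\lambda$ there is a countable, possibly empty, family of disjoint sets $C$, each connected at level $\lambda$, such that $K<\lambda$ almost everywhere outside $\bigcup_C C\times C$. This is the decomposition of the kernel $\mathbf 1\{K\ge\lambda\}$ into irreducible parts [3, Lemma 5.17]; see also [11]. We call these sets the *components at level $\lambda$*.

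**Definition 2 (Mergeon).** The *mergeon* of $K$ is
$$M(x,y)=\sup\{\lambda\in\mathbb Q:\ x\text{ and }y\text{ lie in one component at level }\lambda\}.$$

The mergeon records the heights at which points merge in the cluster tree of $K$. For graphons it agrees with the mergeon of [8] (Claim 1). Almost everywhere $M\ge K$, and $M$ is essentially bounded if $K$ is.

## 4 Notions of consistency

**Merge distortion.** A *clustering* $\mathsf C$ is a family of subsets of $[n]$, including $[n]$, any two of which are nested or disjoint. Let $\mathsf C(i,j)$ be its smallest member containing $i$ and $j$. For $V\subset[n]$, put
$$\operatorname{dist}_V(\mathsf C)=\max\big\{M(x_i,x_j)-M(x_u,x_v):\ i\ne j\in V,\ \ u\ne v\in\mathsf C(i,j)\cap V\big\},$$
where $M$ is the mergeon of $S(W)$. The merge distortion of [8] is $\operatorname{dist}=\operatorname{dist}_{[n]}$. A *method* is a possibly randomized map from adjacency matrices to clusterings.

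**Definition 3 (Learnability).** A similarity is *learnable* if some method has $\operatorname{dist}=o_P(1)$ for every graphon.

**Hard graphons.** Our lower bounds allow a method two advantages. First, fix any sequence of nonnegative integers $r_n=o(n)$, and forgive the worst $r_n$ nodes:
$$\operatorname{dist}^*(\mathsf C)=\min_{|V|\ge n-r_n}\operatorname{dist}_V(\mathsf C).$$
The graphons we construct depend on this sequence. The choice $r_n=0$ gives the ordinary merge distortion. Second, an *informed* method may depend on $W$, and receives $P$ as well as $A$.

**Definition 4 (Hardness).** For $\gamma>0$, a graphon $W$ is *$\gamma$-hard* for $S$ if the mergeon of $S(W)$ is finite almost everywhere and every informed method satisfies $\mathbb P(\operatorname{dist}^*\ge\gamma)\to1$. It is *hard* if it is $\gamma$-hard for some $\gamma>0$.

A similarity with a hard graphon is not learnable.

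## 5 Consistent algorithms and their limits

All of our algorithms estimate the entries $S(W)(x_i,x_j)$ and then apply single linkage, as in [8]. For $W^k$, this is single linkage with similarity matrix $A^k$.

**Theorem 1.** *Let $f$ be a filter. If $f(t)=o(t^2)$ as $t\to0$, then $W\mapsto f(W)$ is learnable. Otherwise it has a hard graphon.*

Thus $|t|^p$ is learnable exactly when $p>2$. Truncation is learnable. The Katz filter is not, but becomes learnable once the first two terms of its power series are removed. At the boundary we obtain the exact error.

**Theorem 2.** *There is a $\{0,1\}$-valued graphon $W_*$, with almost all degrees equal to $1/2$, such that the following holds for every filter with $f(t)/t^2\to b\in\mathbb R$ as $t\to0$.*

1. *$W_*$ is $\gamma$-hard for $f$ whenever $0<\gamma<|b|/4$.*
2. *One method has $\operatorname{dist}\le|b|/4+o_P(1)$ on every graphon. It has $\operatorname{dist}=o_P(1)$ on every graphon whose rows lie in a norm-compact subset of $L^2$.*

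The last condition holds for piecewise Lipschitz graphons. So the proposal of [8] succeeds for $W^2$ on the class considered there, and fails for general graphons.

**Corollary 1.** *Let $\Delta_k$ be the infimum of those $\gamma>0$ for which some method has $\mathbb P(\operatorname{dist}>\gamma)\to0$ for $W^k$ on every graphon. Then $\Delta_1=1$, $\Delta_2=1/4$, and $\Delta_k=0$ for $k\ge3$. Single linkage on $A^k$ has $\operatorname{dist}\le\Delta_k+o_P(1)$.*

For motifs the boundary is combinatorial. Roots in different components of a motif are at infinite distance.

**Theorem 3.** *A positive motif similarity is learnable if the roots of each of its motifs are at distance at least three. Otherwise it has a hard graphon.*

For instance, weighting each edge by the triangles containing it gives a similarity that is not learnable. With negative coefficients there can be no comparable criterion.

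**Theorem 4.** *No algorithm decides, from a list of motifs and integer coefficients, whether the resulting motif similarity is learnable. This remains true if all motifs have nonadjacent roots.*

Finally, the consistency in Theorem 1 cannot be upgraded to a rate, even for $W^3$.

**Theorem 5.** *Let $f$ be a filter that does not vanish identically on any neighborhood of $0$. For every positive sequence $\rho_n\to0$ there is a graphon on which every informed method has $\mathbb P(\operatorname{dist}^*\ge\rho_n)\to1$ for $f(W)$.*

**The construction.** All the lower bounds use one family of node spaces. Let $\mathbb S^3$ be the unit sphere of $\mathbb R^4$. Let $\Gamma$ be its great circle through $e_1,e_2$, and $\Gamma'$ its great circle through $e_3,e_4$. Fix masses $p_0\ge0$ and $p_1,p_2,\ldots>0$ with sum one, and numbers $\epsilon_m\in(0,1/2]$ for $m\ge1$.

A random node $x$ has *generation* $m$ with probability $p_m$. Given $m$, it carries independent vectors $\xi_0(x),\xi_1(x),\ldots\in\mathbb S^3$. They are uniform, except that when $m\ge1$ the vector $\xi_m(x)$ has law
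$$(1-\epsilon_m)\operatorname{Unif}\{\pm e_1,\dots,\pm e_4\}+\epsilon_m\operatorname{Unif}(\Gamma\cup\Gamma').$$
Write $\Omega_m$ for generation $m$, $\mathbf 1_m$ for its indicator, and
$$s_k(x,y)=\xi_k(x)\cdot\xi_k(y).$$
For $m\ge1$, generation $m$ consists of four *classes* $E_{m,a}=\{x\in\Omega_m:\xi_m(x)=\pm e_a\}$ and a remainder of mass $p_m\epsilon_m$, its *bridge*. Its *ring* is $R_m=\{x\in\Omega_m:\xi_m(x)\in\Gamma\}$. Note that $s_m=0$ on $R_m\times(\Omega_m\setminus R_m)$.

To define $W_*$, take $p_0=0$ and $p_m=2^{-m}$. For $x\in\Omega_m$ and $y\in\Omega_{m'}$, set
$$W_*(x,y)=\begin{cases}\mathbf 1\{s_{\max(m,m')}(x,y)\ge0\},&m\ne m',\\ \mathbf 1\{s_0(x,y)\ge0\},&m=m'.\end{cases}\tag{1}$$

In a late generation, nodes from different classes have nearly independent neighborhoods, so $W_*^2\approx1/4$ between them. Along the bridge, however, the neighborhoods of class 1 rotate gradually into those of class 2. These two classes therefore merge at a height near $1/2$, whereas classes 1 and 3 merge near $1/4$. We choose $\epsilon_m$ so small that every large sample contains many generations whose classes are well populated and whose bridges are absent. In those generations, classes 2 and 3 cannot be told apart.

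## 6 Discussion

Estimating every entry of a similarity does not suffice to recover its cluster tree. One also needs the unsampled nodes to create no new connections, and this is what separates $W^3$ from $W^2$. The square was proposed in [8] to separate the two sides of a complete bipartite graphon. There $W^4$ is a positive multiple of $W^2$, so it serves the same purpose and is learnable.

Two questions remain. We have found the optimal limiting distortion for $W$ and for filters with $f(t)/t^2$ convergent. For other filters and for positive motif similarities, we have determined only whether it can be made to vanish. Second, our lower bounds carry over to graphs with edge probabilities scaled down by any factor, since an informed method can simulate them. We have not determined how sparse a graph the upper bounds can tolerate.

## A Technical details

**Claim 1.** *Let $K$ be a kernel with mergeon $M$.*

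*(a) A set $C$ connected at level $\lambda$ lies, up to a null set, in one component at each level $\lambda'\le\lambda$. Hence $M\ge\lambda$ a.e. on $C\times C$.*

*(b) If $K\le\lambda$ a.e. on $R\times R^c$, then each component at a level above $\lambda$ lies, up to a null set, in $R$ or in $R^c$. Hence $M\le\lambda$ a.e. on $R\times R^c$.*

*(c) If $K$ is a graphon, any mergeon $M'$ of $K$ in the sense of [8] equals $M$ a.e.*

*Proof.* (a) The set $C$ is connected at level $\lambda'$. It meets some component at that level in positive measure. Otherwise $K<\lambda'$ a.e. on $C\times C$, and any subset of half its measure would disconnect it. The intersection with that component disconnects $C$ unless it is almost all of $C$.

(b) Otherwise the intersection with $R$ would disconnect the component. There are only countably many components at rational levels, which gives the bound on $M$.

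(c) The clusters of [8] at level $\lambda$ are the essentially maximal sets connected at every level below $\lambda$, and $\{M'\ge\lambda\}$ is the union of their squares. By (a), $M\ge\lambda$ a.e. on this union. Conversely, each component at a level above $\lambda$ lies in such a cluster. Thus, up to null sets, $\{M>\lambda\}\subset\{M'\ge\lambda\}\subset\{M\ge\lambda\}$ for every $\lambda\in[0,1]$. ∎

## B Sufficient conditions for consistency

### B.1 Claims

Give $\mathcal U=\{u\in L^2(\mu):0\le u\le1\}$ the weak topology, in which it is compact and metrizable. Let $X\subset\mathcal U$ be the support of the law of the random row $W_x$.

A *representation* of a kernel $K$ is a bounded symmetric function $B:\mathcal U^2\to\mathbb R$, continuous in each variable separately, with $K(x,y)=B(W_x,W_y)$ a.e. Its *height function* and *jump* are
$$h(u)=\max_{v\in X}B(u,v),\qquad J=\sup\Big\{\limsup_k h(u_k)-h(u):\ u_k\to u\text{ in }X\Big\}.$$
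By choosing maximizers $v_k$ and passing to subsequences, we see that $J\le c$ provided
$$\limsup_k B(u_k,v_k)\le B(u,v)+c\quad\text{whenever }u_k\to u\text{ and }v_k\to v\text{ in }X.\tag{2}$$

A symmetric matrix $\hat K$ computed from $A$ is *entrywise consistent* if $\max_{i\ne j}|\hat K_{ij}-K(x_i,x_j)|=o_P(1)$. Single linkage on $\hat K$ returns the connected components of all the graphs $\{ij:\hat K_{ij}\ge\lambda\}$, $\lambda\in\mathbb R$.

**Claim 2.** *If $K$ has a representation with jump $J$ and $\hat K$ is entrywise consistent, then single linkage on $\hat K$ has $\operatorname{dist}\le J+o_P(1)$.*

For a motif $F$ with $v$ non-root vertices, let $\hat t_F(i,j)$ be $n^{-v}$ times the number of homomorphisms from $F$ to the sampled graph that send the roots to $i$ and $j$.

**Claim 3.** *Let $F$ have nonadjacent roots. For every graphon, with probability at least $1-2n^{-6}$,*
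$$\max_{i\ne j}|\hat t_F(i,j)-t_F(x_i,x_j)|\le\frac{v(v+3)}n+2v\sqrt{\frac{\log n}n}.$$
*If the roots are at distance at least three, the symmetrization of $t_F$ has a jointly continuous representation.*

**Claim 4.** *Let $f$ be a filter with $f(t)/t^2\to b\in\mathbb R$. One estimator of $f(W)$ is entrywise consistent for every graphon. Moreover, $f(W)$ has a representation with $J\le|b|/4$, and with $J=0$ if the rows of $W$ lie in a norm-compact set.*

### B.2 Proofs

*Proof of Claim 2.* Draw an infinite sequence $x_1,x_2,\dots$ and put $w_i=W_{x_i}$. Almost surely the $w_i$ form a dense subset of $X$, and $K(x_i,x_j)=B(w_i,w_j)$ for all $i\ne j$.

For $i\ne j$, let $M_n(i,j)$ be the maximum, over paths from $i$ to $j$ in the complete graph on $[n]$, of the smallest value of $K$ along the path. Almost surely, for every rational $\lambda$, any two sample points with $K\ge\lambda$ lie in one component at level $\lambda$. Hence $M_n(i,j)\le M(x_i,x_j)$.

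For the reverse inequality, fix $\varepsilon>0$ and a rational $\lambda$, and put $\lambda'=\lambda-J-\varepsilon$. Let $H$ be the graph on $X$, with loops allowed, in which $u$ and $v$ are adjacent when $B(u,v)>\lambda'$. Each neighborhood $N(u)$ is open by separate continuity. Let $Y$ be the closure of $\{u\in X:h(u)\ge\lambda\}$.

On $Y$ we have $h\ge\lambda-J>\lambda'$. So for $u\in Y$ the open set $N(u)$ is nonempty and contains some $w_a$. By compactness, finitely many sets $N(w_a)$, $a\in Z$, cover $Y$. In particular, the components of $H$ divide $Y$ into finitely many relatively open *pieces*. The pieces do not depend on the sample.

Suppose that $w_a$ and $w_{a'}$, with $a,a'\in Z$, are joined by a walk in $H$. We may replace its interior vertices, one at a time, by sampled rows. Indeed, the common neighborhood of the preceding and following vertices is open and nonempty. There are finitely many pairs $a,a'$, so the resulting walks use only indices up to some finite $n_0\ge\max Z$. (If $Y$ is empty, take $n_0=1$.) After deleting repeated indices from a walk, we conclude that for $n\ge n_0$ and distinct $i,j\le n$,
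$$w_i\text{ and }w_j\text{ lie in one piece}\ \Longrightarrow\ M_n(i,j)>\lambda'.\tag{3}$$

Now let $C$ be a component of $K$ at level $\lambda$. For almost every $x\in C$, the set $\{y:K(x,y)\ge\lambda\}$ has positive measure, since otherwise a subset of the exceptional points would disconnect $C$. Therefore $W_x\in Y$ for almost every $x\in C$. Between different pieces, $B\le\lambda'<\lambda$. Since $C$ is connected, almost all of its rows lie in a single piece.

By Claim 1(a) and (3), almost surely, for all large $n$ and all distinct $i,j\le n$, the inequality $M(x_i,x_j)>\lambda$ implies $M_n(i,j)>\lambda-J-\varepsilon$. Apply this to a finite rational grid of mesh at most $\varepsilon$ that extends beyond the essential range of $M$. Almost surely, for all large $n$ and all distinct $i,j\le n$,
$$M(x_i,x_j)-J-2\varepsilon\le M_n(i,j)\le M(x_i,x_j).$$

Let $\delta_n$ be the largest entrywise error of $\hat K$. The path values computed from $\hat K$ are within $\delta_n$ of $M_n$. If $u\ne v$ belong to the single linkage cluster $\mathsf C(i,j)$, their estimated path value is at least that of $i,j$. Hence
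$$M(x_u,x_v)\ge M_n(u,v)\ge M_n(i,j)-2\delta_n\ge M(x_i,x_j)-J-2\varepsilon-2\delta_n.$$
Since $\varepsilon$ was arbitrary, the claim follows. ∎

*Proof of Claim 3.* We may assume $v\ge1$. Fix $i\ne j$ and condition on $x_i,x_j$. Define $\tilde t$ like $\hat t_F(i,j)$, but count only injective homomorphisms. The fraction of maps that are not injective is at most $(2v+\binom v2)/n=v(v+3)/(2n)$. This bounds both $|\hat t_F(i,j)-\tilde t|$ and $|\mathbb E\tilde t-t_F(x_i,x_j)|$.

Generate each edge from its own uniform random variable. For $k\ne i,j$, group $x_k$ with the variables for the edges from $k$ to $i$, to $j$, and to smaller indices. These groups are independent. They determine $\tilde t$, because the roots are nonadjacent. Changing one group affects only edges at $k$, and so changes $\tilde t$ by at most $v/n$. The bounded differences inequality [16] gives
$$\mathbb P(|\tilde t-\mathbb E\tilde t|>s)\le2\exp(-2ns^2/v^2).$$
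Take $s=2v\sqrt{\log n/n}$ and sum over pairs.

For the last assertion, let $N_1,N_2$ be the neighborhoods of the roots, and let $F'$ be $F$ with its roots deleted. Put
$$B_F(u,u')=\int\prod_{a\in N_1}u(z_a)\prod_{a\in N_2}u'(z_a)\prod_{ab\in E(F')}W(z_a,z_b)\,dz.$$
The map $(u_1,\dots,u_r)\mapsto u_1\otimes\dots\otimes u_r$ from $\mathcal U^r$ to $L^2(\mu^r)$ is weakly continuous. This is immediate for product test functions, and their span is dense. Since $N_1$ and $N_2$ are disjoint, $B_F$ is jointly continuous, and so is its symmetrization. ∎

*Proof of Claim 4.* Write $f(t)=t^2(b+g(t))$ with $g(0)=0$. Then $g$ is bounded and continuous at $0$, so $g(T)$ is compact. As $f(T)=T(b+g(T))T$, a representation of $f(W)$ is
$$B(u,v)=b\langle u,v\rangle+\langle u,g(T)v\rangle.\tag{4}$$
The second term is jointly continuous by compactness. If $u_k\to u$ and $v_k\to v$ weakly, then
$$\langle u_k,v_k\rangle-\langle u,v\rangle=\langle u_k-u,v_k-v\rangle+o(1).$$
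Since $u_k^2\le u_k$,
$$\|u_k-u\|^2\le\int u_k-2\langle u_k,u\rangle+\|u\|^2\longrightarrow\int u(1-u)\le\tfrac14,$$
and likewise for $v_k$. Thus (2) holds with $c=|b|/4$. A norm-compact set containing the rows is weakly closed, so it contains $X$, and weak convergence in it is norm convergence. In that case (2) holds with $c=0$.

It remains to construct the estimator. Choose a continuous $\omega\ge|g|$ with $\omega(0)=0$, and continuous functions $f_k\to f$ pointwise. Clip $f_k(t)/t^2-b$ to the interval $[-\omega(t),\omega(t)]$, and give it the value $0$ at $t=0$. The result is continuous and converges pointwise to $g$. Let $g_k$ be a polynomial uniformly within $1/k$ of it.

We have $|g_k-g|\le2\omega+1/k$, and $T$ has only finitely many eigenvalues outside any neighborhood of $0$. So $\|g_k(T)-g(T)\|\to0$ for every graphon. By (4), the polynomials $q_k(t)=t^2(b+g_k(t))$ satisfy $q_k(W)\to f(W)$ in $L^\infty$.

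For $\ell\ge2$, the kernel $W^\ell$ is the density of a path of length $\ell$ rooted at its ends, and its empirical version is $n(A/n)^\ell$. By Claim 3, the matrix $n\,q_k(A/n)$ estimates $q_k(W)$ with entrywise error at most $C_k\sqrt{\log n/n}$, except with probability $C_kn^{-6}$. Here $C_k$ does not depend on $W$. Let $k=k(n)\to\infty$ so slowly that $C_{k(n)}\le\log n$ for large $n$. The resulting estimator is entrywise consistent for every graphon. ∎

## C Hard graphons

### C.1 Claims

We work on the node space of Section 5. Given the generation, the vectors $\xi_k$ are independent and symmetrically distributed, and
$$\mathbb E\,\xi_k\xi_k^{\mathsf T}=I/4,\tag{5}$$
whatever the $\epsilon_m$ are. Let $\chi(x)\in\{\pm1\}$ be the sign of the first coordinate of $\xi_0(x)$.

A graphon is *blind* if $W(x,y)$ depends only on the generations of $x$ and $y$, on $\xi_0(x)$ and $\xi_0(y)$, and on the inner products $s_k(x,y)$. A kernel has *gap $\gamma$ in generation $m$* if, for some $\lambda$, its mergeon satisfies
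$$M\ge\lambda+\gamma\ \text{ a.e. on }R_m\times R_m,\qquad M\le\lambda\ \text{ a.e. on }R_m\times R_m^c.$$

**Claim 5.** *Suppose $K\le\lambda$ a.e. on $R_m\times R_m^c$, and let $\theta<1$. Then $K$ has gap $\gamma$ in generation $m$ under either of the following conditions.*

*(i) For some sign $\sigma$, we have $K\ge\lambda+\gamma$ a.e. on $\{(x,y)\in\Omega_m^2:\sigma s_m(x,y)>\theta\}$.*

*(ii) We have $K\ge\lambda+\gamma$ a.e. on $\{(x,y)\in\Omega_m^2:s_m(x,y)>\theta,\ \chi(x)\ne\chi(y)\}$.*

**Claim 6.** *Fix $(p_m)$ and a sequence $\ell_n\to\infty$. One can choose $(\epsilon_m)$, and integers $k_n\to\infty$ with $k_n\le\ell_n$ for large $n$, so that the following holds. Let $W$ be blind. Suppose that $S(W)$ has an a.e. finite mergeon, and gap $\gamma_m>0$ in generation $m$ for all large $m$. Then every informed method satisfies*
$$\mathbb P\Big(\operatorname{dist}^*\ge\min_{k_n<m\le2k_n}\gamma_m\Big)\to1.$$

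We also need blind graphons on which every filter can be computed exactly. Suppose $p_0>0$, and that each of $|\zeta|$, $|\eta|$ and $\sum_m|\tau_m|$ is at most $1/2$. Define
$$W(x,y)=\frac12+\begin{cases}\zeta\,s_m(x,y),&x,y\in\Omega_m,\ m\ge1,\\ \eta\,s_m(x,y),&\text{one node in }\Omega_0\text{ and one in }\Omega_m,\ m\ge1,\\ \sum_{m\ge1}\tau_m\,s_m(x,y),&x,y\in\Omega_0,\\ 0,&\text{otherwise.}\end{cases}\tag{6}$$
For a filter $f$, put
$$D_m=\frac14\begin{pmatrix}\zeta p_m&\eta\sqrt{p_0p_m}\\ \eta\sqrt{p_0p_m}&\tau_mp_0\end{pmatrix},\qquad \kappa_m=\frac{4f(D_m)_{11}}{p_m},\qquad\kappa_m'=\frac{4f(D_m)_{12}}{\sqrt{p_0p_m}}.$$

**Claim 7.** *For the graphon (6), the kernel $f(W)$ has gap $\gamma$ in generation $m$ whenever $0<\gamma<|\kappa_m|-|\kappa'_m|$. If $\sum_m\|D_m\|<\infty$ and $\sup_m|\kappa'_m|<\infty$, its mergeon is finite a.e.*

### C.2 Proofs

*Proof of Claim 5.* By Claim 1 it suffices to show that $R_m$ is connected at level $\lambda+\gamma$. Let $D\subset R_m$ satisfy $K<\lambda+\gamma$ a.e. on $D\times(R_m\setminus D)$. Call two subsets of $R_m$ of positive measure *linked* if $K\ge\lambda+\gamma$ a.e. on their product. On such a product $\mathbf 1_D(x)=\mathbf 1_D(y)$ a.e., so $\mathbf 1_D$ is a.e. constant on the union of two linked sets.

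Cut $\Gamma$ into consecutive arcs $I_1,\dots,I_N$, so short that any two points of $I_a\cup I_{a+1}$ have inner product above $\theta$. Identify an arc with the set of nodes of $\Omega_m$ whose vector $\xi_m$ lies in it. This set has positive measure because $\epsilon_m>0$.

In case (i), $I_a\cup I_{a+1}$ is linked to $\sigma I_a$. In case (ii), the two halves of $I_a\cup I_{a+1}$ given by $\chi=\pm1$ are linked to each other. Either way, $\mathbf 1_D$ is a.e. constant on each $I_a\cup I_{a+1}$, and hence on $R_m$. ∎

*Proof of Claim 6.* Each class $E_{m,a}$ has mass at least $p_m/8$, whatever $\epsilon_m$ is. Since $r_n=o(n)$, we can choose integers $1\le N_1<N_2<\cdots$, without reference to $(\epsilon_m)$, such that for all $n\ge N_k$:

- $\ell_n\ge k$;
- with probability at least $1-1/k$, every class of generations $1,\dots,2k$ contains more than $2r_n$ sample points.

Set $\epsilon_m=1/(2mN_m)$, and set $k_n=k$ for $N_k\le n<N_{k+1}$.

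Fix a large $n$. Put $k=k_n$, $I=\{k+1,\dots,2k\}$ and $\gamma=\min_{m\in I}\gamma_m$. Let $\mathcal E\subset\Omega^n$ be the set of samples that, in every generation $m\in I$, miss the bridge and have more than $2r_n$ points in each class. The probability of meeting one of these bridges is at most $n\epsilon_{k+1}\le1/k$. Hence $\mathbb P(\mathcal E)\ge1-2/k$.

For $L\subset I$, let $\pi_L$ act on every node by exchanging the second and third coordinates of $\xi_m$ for each $m\in L$. This is a measure preserving involution on the set of nodes outside the bridges of the generations in $I$. It preserves generations, $\xi_0$, and all the inner products. Applied to samples, it therefore maps $\mathcal E$ to itself, preserves $\mu^n$, and leaves $P$ unchanged.

The output of an informed method is a function of $P$ and of independent randomness, in which we include the variables that generate $A$ from $P$. Fix that randomness and a sample $\mathbf x\in\mathcal E$. All $2^k$ samples $\pi_L\mathbf x$ then give the same clustering $\mathsf C$. After excluding a null set of $\mathbf x$, we may assume that the inequalities defining the gaps hold at all pairs in all of these samples.

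We show that $\operatorname{dist}^*(\mathsf C)<\gamma$ for at most one of them. Suppose it holds for both $\pi_L\mathbf x$ and $\pi_{L'}\mathbf x$, with retained sets $V$ and $V'$, and let $m$ belong to exactly one of $L,L'$. At most $2r_n$ indices lie outside $V\cap V'$. So there are $i_1,i_2,i_3\in V\cap V'$ with $\pi_Lx_{i_a}\in E_{m,a}$.

In the first sample, $i_1$ and $i_2$ lie in $R_m$ and $i_3$ does not. The gap forces $i_3\notin\mathsf C(i_1,i_2)$. In the second sample, $i_1$ and $i_3$ lie in $R_m$ and $i_2$ does not, so $i_2\notin\mathsf C(i_1,i_3)$. These two clusters share $i_1$, yet neither contains the other, which is a contradiction.

Averaging over $L$ gives $\mathbb P(\operatorname{dist}^*<\gamma)\le2^{-k}+2/k$, which tends to zero. ∎

*Proof of Claim 7.* Write $\xi_{m,a}$ for the $a$th coordinate of $\xi_m$. By (5), the constant function $1$ and the functions
$$\varphi_{m,a}=2p_m^{-1/2}\,\mathbf 1_m\,\xi_{m,a},\qquad\psi_{m,a}=2p_0^{-1/2}\,\mathbf 1_0\,\xi_{m,a}\qquad(m\ge1,\ a\in[4])$$
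are orthonormal. Expanding the inner products in (6) shows that $T$ acts as $1/2$ on constants, as $D_m$ on the span of $\varphi_{m,a},\psi_{m,a}$, and as zero on the orthogonal complement of all these functions. Thus, for $x\in\Omega_m$ with $m\ge1$,
$$f(W)(x,y)=f(1/2)+s_m(x,y)\big(\kappa_m\mathbf 1_m(y)+\kappa_m'\mathbf 1_0(y)\big).$$
Apply Claim 5(i) with $\lambda=f(1/2)+|\kappa'_m|$, with $\sigma$ the sign of $\kappa_m$, and with $\theta$ close to one.

On $\Omega_0^2$ we have $|f(W)|\le|f(1/2)|+(4C/p_0)\sum_m\|D_m\|$. Under the stated hypotheses, $f(W)$ is therefore bounded outside $\bigcup_{m\ge1}\Omega_m^2$. By Claim 1(b), above some fixed level every component lies in a single generation. The kernel is bounded on the square of each generation, so each generation contains no components above some finite level. Hence $M<\infty$ a.e., while $M\ge f(W)>-\infty$ a.e. ∎

## D Proofs of the main results

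The computations below hold for every choice of $(\epsilon_m)$. By Claim 6 with $\ell_n=n$, we obtain a $\gamma$-hard graphon as soon as we specify $(p_m)$ and a blind $W$ for which $S(W)$ has a finite mergeon and gap $\gamma$ in all large generations.

### D.1 Spectral filters

*Proof of Theorem 1.* If $f(t)=o(t^2)$, apply Claims 2 and 4 with $b=0$. Otherwise put $\phi(t)=f(t)/t$. We use the graphon (6) in two ways.

*Case 1: $\phi(t)$ does not tend to $0$.* There are $c>0$ and nonzero numbers $t_m$, all of one sign $\sigma$, with $|f(t_m)|\ge c|t_m|$ and $\sum_m|t_m|\le1/16$. Take
$$p_m=8|t_m|,\qquad\zeta=\sigma/2,\qquad\eta=\tau_m=0,$$
and give the remaining mass to $\Omega_0$. Then $D_m=\operatorname{diag}(t_m,0)$, so
$$|\kappa_m|=\frac{|f(t_m)|}{2|t_m|},\qquad\kappa_m'=0.\tag{7}$$
Claim 7 gives a finite mergeon and gap $c/4$ in every generation.

*Case 2: $\phi(t)\to0$.* Since $f(t)\ne o(t^2)$, there are $c>0$ and nonzero $\alpha_m$ with $|\phi(\alpha_m)|\ge c|\alpha_m|$ and $\sum_m|\alpha_m|\le1/16$. Choose $\beta_m$ of the opposite sign, so small that
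$$0<|\beta_m|\le|\alpha_m|,\qquad|\phi(\beta_m)|\le|\phi(\alpha_m)|/2.$$
Put $z_m=\sqrt{-\alpha_m\beta_m}$. Then $64\sum_m z_m^2\le1/4$, so some $p_0\in[1/2,1)$ solves $p_0(1-p_0)=64\sum_m z_m^2$. Take
$$p_m=64z_m^2/p_0,\qquad\zeta=0,\qquad\eta=1/2,\qquad\tau_m=4(\alpha_m+\beta_m)/p_0.$$
The masses sum to one, and $\sum_m|\tau_m|\le1/2$. The matrix
$$D_m=\begin{pmatrix}0&z_m\\z_m&\alpha_m+\beta_m\end{pmatrix}$$
has eigenvalues $\alpha_m$ and $\beta_m$. Linear interpolation at these two points gives
$$f(D_m)=\frac{f(\alpha_m)-f(\beta_m)}{\alpha_m-\beta_m}\,D_m+z_m^2\,\frac{\phi(\alpha_m)-\phi(\beta_m)}{\alpha_m-\beta_m}\,I.$$
Since $|\alpha_m-\beta_m|=|\alpha_m|+|\beta_m|\le2|\alpha_m|$, we obtain
$$|\kappa_m|=\frac{p_0}{16}\left|\frac{\phi(\alpha_m)-\phi(\beta_m)}{\alpha_m-\beta_m}\right|\ge\frac c{128},\qquad|\kappa'_m|=\frac12\left|\frac{f(\alpha_m)-f(\beta_m)}{\alpha_m-\beta_m}\right|\le\frac{|\phi(\alpha_m)|}2\to0.$$
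Claim 7 gives a finite mergeon and gap $c/256$ in all large generations. ∎

*Proof of Theorem 2.* Part 2 follows from Claims 2 and 4. For part 1, take the blind graphon (1) and write $W_*=(1+U)/2$. The sequence $(\epsilon_m)$ supplied by Claim 6 does not depend on $f$ or $\gamma$.

For almost every $x$, the inner product that defines $U(x,z)$ is nonzero for almost every $z$, and it is symmetrically distributed within each generation of $z$. Hence $\int U_x=0$. So almost all degrees are $1/2$, and the constant function is an eigenfunction of $T$ with eigenvalue $1/2$. By (4),
$$f(W_*)(x,y)=f(1/2)+\tfrac b4\langle U_x,U_y\rangle+\tfrac14\langle g(T)U_x,U_y\rangle.\tag{8}$$

Let $x\in\Omega_m$. The generations before $m$ have total mass $1-2^{1-m}$. For $z$ in these generations, $U_x(z)=\operatorname{sgn}s_m(x,z)$ and $\xi_m(z)$ is uniform. If $y\notin\Omega_m$, then within each of these generations $U_y(z)$ depends on a single vector $\xi_k(z)$ with $k\ne m$, so it is uncorrelated with $U_x(z)$. If $y\in\Omega_m$, the correlation is $(2/\pi)\arcsin s_m(x,y)$, because a uniformly random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. Therefore
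$$\langle U_x,U_y\rangle=\tfrac2\pi\arcsin\big(s_m(x,y)\big)\,\mathbf 1_m(y)+O(2^{-m}).$$

Next, choose any points $y_m\in\Omega_m$. The functions $U_{y_m}\sum_{j<m}\mathbf 1_j$ are bounded and pairwise orthogonal, so they tend weakly to zero. So do the functions $U_{y_m}$. Since $g(T)$ is compact and the points were arbitrary, $\sup_{x\in\Omega_m}\|g(T)U_x\|\to0$. Thus (8) becomes
$$f(W_*)(x,y)=f(1/2)+\frac b{2\pi}\arcsin\big(s_m(x,y)\big)\,\mathbf 1_m(y)+o(1)$$
as $m\to\infty$, uniformly over almost all $(x,y)\in\Omega_m\times\Omega$.

The middle term vanishes on $R_m\times R_m^c$. On $\Omega_m^2$ it tends to $|b|/4$ as $\operatorname{sgn}(b)\,s_m\to1$. For any $0<\gamma<|b|/4$, Claim 5(i) now gives gap $\gamma$ in all large generations. ∎

*Proof of Corollary 1.* For $k\ge2$, Theorem 2 gives the value of $\Delta_k$. By Claim 3, the matrix $A^k/n^{k-1}$ is entrywise consistent, so Claims 2 and 4 give the bound for single linkage on $A^k$.

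For $k=1$, the distortion of any clustering is at most one. Conversely, use the masses of (1). Let $W(x,y)=1$ if $x$ and $y$ have a common generation $m$ and $s_m(x,y)>1/2$, and let $W(x,y)=0$ otherwise. This graphon is blind, and it has gap $1$ in every generation by Claim 5(i). ∎

*Proof of Theorem 5.* Choose nonzero $t_m$ of one sign with $f(t_m)\ne0$ and $\sum_m|t_m|\le1/16$, and use the graphon of Case 1. By (7) and Claim 7, the kernel $f(W)$ has a finite mergeon and gap $\gamma_m=|f(t_m)|/(4|t_m|)>0$ in each generation. Choose $\ell_n\to\infty$ so slowly that $\min_{m\le2\ell_n}\gamma_m\ge\rho_n$ for large $n$, and apply Claim 6. ∎

### D.2 Motif counts

In both proofs we take $p_0=1-\delta$ and $p_m=\delta2^{-m}$ for a small $\delta>0$. The constants in $O(\delta)$ depend only on the motifs and their coefficients.

*Proof of Theorem 3.* Suppose all root distances are at least three. Claim 3 gives an entrywise consistent estimator and a jointly continuous representation. Then $J=0$ by (2), and Claim 2 shows that $S$ is learnable.

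Otherwise, use (6) with $\zeta=1/2$, $\tau_m=0$, and $\eta\in\{0,1/2\}$ to be chosen. For a motif $F$, let $e(F)$ be its number of edges, let $\iota(F)\in\{0,1\}$ indicate whether its roots are adjacent, and let $\nu(F)$ be their number of common neighbors. Define
$$Q(u,v)=\sum_Fc_F\,2^{-e(F)}u^{\iota(F)}v^{\nu(F)}.$$
This polynomial is nondecreasing in each variable for $u,v\ge0$.

Let $x\in\Omega_m$ with $m\ge1$. Conditioning all non-root vertices to lie in $\Omega_0$ changes $t_F(x,y)$ by $O(\delta)$. Since $W=1/2$ on $\Omega_0^2$, the conditioned integral factors over the non-root vertices. Extract a factor $1/2$ from each edge. By (5), a common neighbor of the roots then contributes $1+\eta^2s_m(x,y)\mathbf 1_m(y)$, and every other non-root vertex contributes $1$. The same holds for $t_F(y,x)$. Hence
$$S(W)(x,y)=Q\big(2W(x,y),\ 1+\eta^2s_m(x,y)\mathbf 1_m(y)\big)+O(\delta).$$

On $R_m\times R_m^c$ the main term is at most $Q(1+2\eta,1)$. On $\Omega_m^2$ it equals $Q(1+s_m,1+\eta^2s_m)$, which tends to $Q(2,1+\eta^2)$ as $s_m\to1$. We choose $\eta$ so that the second value exceeds the first.

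- If some motif has $\nu(F)\ge1$, take $\eta=1/2$. Then $Q(2,5/4)>Q(2,1)$.
- Otherwise some motif has $\iota(F)=1$. Take $\eta=0$. Then $Q(2,1)>Q(1,1)$.

For small $\delta$, Claim 5(i) gives one positive gap in every generation. ∎

*Proof of Theorem 4.* Write $t(H,G)$ for the probability that a uniformly random map $V(H)\to V(G)$ is a homomorphism, and $t(H,W)$ for the corresponding integral in a graphon. Hatami and Norine [10, Theorem 2.12] proved the following problem undecidable: given finite graphs $H_i$ and integers $a_i$, decide whether
$$q(G)=\sum_i a_i\,t(H_i,G)\ge0\quad\text{for every graph }G.$$
Given such a $q$, put $\operatorname{cov}(x,y)=\langle W_x,W_y\rangle-\deg x\,\deg y$ and define
$$S_q(W)(x,y)=-q(W)\,(\deg x-\deg y)^2\operatorname{cov}(x,y)^2.$$

For motifs with nonadjacent roots, multiplying densities corresponds to gluing the motifs at their roots. Also, $t(H,W)$ is the density of $H$ with two isolated roots added. So $S_q$ is a motif similarity with integer coefficients and nonadjacent roots, and it can be computed from $q$. We show that it is learnable if and only if $q\ge0$ on all graphs.

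Suppose first that $q\ge0$ on all graphs. Then $q\ge0$ on all graphons, since the densities of sampled graphs converge to those of the graphon. The kernel $S_q(W)$ has the representation
$$B(u,v)=-q(W)\Big(\int u-\int v\Big)^2\Big(\langle u,v\rangle-\int u\int v\Big)^2.$$
This need not be jointly continuous. However, $B\le0$ and $B(u,u)=0$, so $h\equiv0$ on $X$ and $J=0$. Claims 2 and 3 show that $S_q$ is learnable.

Now suppose $q(G)<0$. Let $W_G$ be a step graphon on $\mathbb S^3$ with the same homomorphism densities as $G$. Define a blind graphon by
$$W(x,z)=\begin{cases}W_G(\xi_0(x),\xi_0(z)),&x,z\in\Omega_0,\\ \tfrac12+\tfrac14\chi(x)+\tfrac14s_m(x,z),&x\in\Omega_m,\ m\ge1,\ z\in\Omega_0,\\ 0,&x,z\notin\Omega_0,\end{cases}$$
extended symmetrically. Then $q(W)=q(G)+O(\delta)$.

Let $x\in\Omega_m$ with $m\ge1$. On $\Omega_0$, the row $W_x$ depends only on $\xi_m$, while a row $W_y$ with $y\notin\Omega_m$ does not depend on $\xi_m$. By (5),
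$$\deg x=\tfrac12+\tfrac14\chi(x)+O(\delta),\qquad\operatorname{cov}(x,y)=\tfrac1{64}s_m(x,y)\,\mathbf 1_m(y)+O(\delta).$$
Consequently,
$$S_q(W)(x,y)=2^{-14}\,|q(G)|\;s_m(x,y)^2\;\mathbf 1\{y\in\Omega_m,\ \chi(x)\ne\chi(y)\}+O(\delta).$$
The main term vanishes on $R_m\times R_m^c$. For small $\delta$, Claim 5(ii) gives gap $2^{-15}|q(G)|$ in every generation. So $S_q$ has a hard graphon and is not learnable. ∎
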